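# On the Optimality of the Diamond Graph Bound for Dimension Reduction from ℓ₁ into ℓ₂(ℓ₁)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman and Charikar showed that some $n$-point subsets of $\ell_1$ need $n^{\Omega(1/D^2)}$ dimensions in order to embed into $\ell_1$ with distortion $D$, and they asked whether the exponent can be improved. Their bound remains valid when the target $\ell_1^k$ is enlarged to $\ell_2(\ell_1^k)$, a Euclidean sum of any number of copies of $\ell_1^k$. We prove that it is optimal for this target. For all $2\le k\le n$, every $n$-point subset of $\ell_1$ embeds into $\ell_2(\ell_1^k)$ with distortion $O(\sqrt{\log n/\log k})$, and the diamond graphs match this up to a constant factor. Distortion $O(D)$ can be achieved with $O(D^2)$ summands, each of dimension $O(n^{1/D^2}\log^3 n)$. The case $k=2$ is the theorem of Chang, Naor and Ren on the Euclidean distortion of $\ell_1$, for which we obtain a short proof. Our main tool is a Gaussian smoothing of cuts whose cost is the square root of the local volume growth. The optimal exponent when the target is $\ell_1^k$ itself remains open.

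Key Words and Phrases: Metric spaces, embedding, dimension reduction, mixed norms

## 1. Introduction

A map $f$ from a metric space $(X,d)$ into a normed space has *distortion* at most $D$ if, for some $r>0$,
$$r\,d(x,y)\le\|f(x)-f(y)\|\le Dr\,d(x,y)\qquad\text{for all }x,y\in X.$$
In dimension reduction one is given $n$ points of a normed space and looks for an embedding with small distortion into a space with few coordinates. In $\ell_2$, logarithmically many coordinates suffice [Johnson and Lindenstrauss 1984]. In $\ell_1$ they do not. Brinkman and Charikar [2005] proved that point sets modeled on the recursive diamond graphs require $n^{\Omega(1/D^2)}$ coordinates.

Are the diamond graphs the worst case, or is there a lower bound such as $n^{\Omega(1/D)}$? Brinkman and Charikar posed this question and observed that it is tied to the Euclidean distortion of finite subsets of $\ell_1$.

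We answer the question for a larger target. For a normed space $Y$, let $\ell_2(Y)$ be the space of sequences $(y_i)$ in $Y$ with norm $(\sum_i\|y_i\|^2)^{1/2}$. Let $\ell_2^a(Y)$ be its subspace of sequences of length $a$. The space $\ell_2(\ell_1^k)$ is within a constant factor of Hilbert space when $k$ is bounded, and it contains $\ell_1^k$. We call $k$ its *inner dimension*.

*Known Results on Dimension Reduction.* Lee and Naor [2004] derived the diamond graph bound from the uniform convexity of $\ell_p$ for $p$ close to 1. Their argument applies without change to $\ell_2(\ell_1^k)$. The same exponent $1/D^2$ was later obtained for doubling sets [Lee et al. 2005], by an entropy argument [Regev 2013], and for subspaces of the nuclear norm [Naor et al. 2020]. For distortion close to 1, nearly linear dimension is necessary [Andoni et al. 2011], and $O(n/\varepsilon^2)$ coordinates suffice for distortion $1+\varepsilon$ [Newman and Rabinovich 2013]. In contrast, subpolynomial dimension suffices in $\ell_p$ for each fixed $1<p<\infty$ [OpenAI 2026a]. See Naor [2018] for a survey.

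Two earlier results point to $1/D^2$ as the right exponent. Brinkman et al. [2007] proved a matching upper bound for series-parallel metrics. Chang et al. [2024], improving on Arora et al. [2008], proved that every $n$-point subset of $\ell_1$ embeds into $\ell_2$ with distortion $O(\sqrt{\log n})$. This covers arbitrary subsets of $\ell_1$, but only at the largest distortion of interest.

*Our Results.* We determine the whole tradeoff between distortion and inner dimension. For $2\le k\le n$, the worst-case distortion of an $n$-point subset of $\ell_1$ in $\ell_2(\ell_1^k)$ is
$$\Theta\Big(\sqrt{\log n/\log k}\,\Big)$$
(Theorem 3.1 and Corollary 4.2). For every $D\ge1$, we also obtain distortion $O(D)$ in $\ell_2^a(\ell_1^b)$ with $a=O(D^2)$ and $b=O(n^{1/D^2}\log^3n)$.

It follows that for $1<p\le2$ the worst-case distortion in $\ell_2(\ell_p)$ is $\Theta(\sqrt{1+(p-1)\log n})$. This is the lower bound that Lee and Naor obtain from the diamond graphs. Hence no other choice of point set can make their convexity argument yield more.

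The space $\ell_2(\ell_1)$ does not embed into $L_1$ (see Naor and Schechtman [2016]), so these results do not settle the original question about $\ell_1^k$. For that target we prove a weaker bound, which depends on the aspect ratio of the point set (Corollary 3.3).

*Organization.* Section 1.1 reduces the problem to the construction of random maps, and Section 1.2 outlines the construction. Section 2 proves the smoothing theorem. Section 3 derives the embeddings, and Section 4 gives the matching lower bound. Section 5 lists open problems.

Throughout, $(X,d)$ is a subset of $\ell_1$ with at most $n$ points, where $n\ge3$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.1. The Stretch of a Random Map as a Proxy for Dimension

Charikar and Sahai [2002] and Brinkman and Charikar [2005] replace dimension by the largest stretch in a distribution over maps to the line. We use a version in which only moments of the stretch are bounded.

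*Definition 1.1.* A *random map* is a bounded random function $f:X\to\mathbb C$ defined on a countable probability space. Its *stretch* on a pair $x\ne y$ is the random variable
$$\Delta_f(x,y)=\frac{|f(x)-f(y)|}{d(x,y)}.$$
We omit the pair when it is clear from the context.

We identify $\mathbb C$ with $\ell_1^2$, which increases lengths by a factor between $1$ and $\sqrt2$.

CLAIM 1. *Let $(f_j)$ be a finite family of random maps, and let $N\ge1$ be an integer. There is a map $\Psi:X\to\ell_2(\ell_1^{2N})$ such that, for every pair,*
$$\sum_j(\mathbb E\Delta_{f_j})^2\le\frac{\|\Psi(x)-\Psi(y)\|^2}{d(x,y)^2}\le2\sum_j\Big((\mathbb E\Delta_{f_j})^2+\frac1N\mathbb E\Delta_{f_j}^2\Big).$$

PROOF. Take $N$ independent copies $f_j^1,\dots,f_j^N$ of $f_j$. Use one summand for each $j$ and each joint outcome of these copies. In it, place the vector $\frac1N(f_j^1(x),\dots,f_j^N(x))$, multiplied by the square root of the probability of the outcome.

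Let $A_j$ be the average of the $N$ stretches. The middle expression lies between $\sum_j\mathbb EA_j^2$ and $2\sum_j\mathbb EA_j^2$. Finally, $\mathbb EA_j^2=(\mathbb E\Delta_{f_j})^2+\operatorname{Var}(\Delta_{f_j})/N$. □

Let $\|Z\|_{\psi_1}=\inf\{S>0:\mathbb Ee^{|Z|/S}\le2\}$ be the subexponential norm of a random variable.

CLAIM 2. *Let $S\ge1$, and suppose that $\|\Delta_f\|_{\psi_1}\le S$ for every pair. There is a map $\Psi:X\to\ell_1^b$, with $b=O(S^2\log n)$, such that for every pair*
$$\mathbb E\Delta_f-\tfrac1{48}\le\frac{\|\Psi(x)-\Psi(y)\|_1}{d(x,y)}\le\sqrt2\,\big(\mathbb E\Delta_f+\tfrac1{48}\big).$$

PROOF. Let $\Psi=\frac1N(f^1,\dots,f^N)$, where the $f^i$ are independent copies of $f$. By Bernstein's inequality [Vershynin 2018, Section 2.8], the average stretch of a given pair is within $1/48$ of its expectation, except with probability $2e^{-N/(CS^2)}$. Take $N=O(S^2\log n)$ and apply a union bound over the pairs. □

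### 1.2. Proof Overview

An $\ell_1$ metric is a weighted sum of cuts. A random sample of cuts represents large distances well. However, a sampled cut may separate two very close points, and this causes large stretch. We therefore replace the cuts by smooth functions.

Smoothing at scale $1/\tau$ increases distances near a point $x$. We show that the increase is only a factor $O(\sqrt{1+g})$, where $g$ measures the logarithmic growth of the number of points around $x$ at that scale. These growth terms sum to at most $\log n$ over all scales.

We group the scales into blocks of $L\approx\log k$ and average the smoothings within each block. If a block has total growth $K$, its cost is $O(\sqrt{1+K/L})$. Only $O(\log n/L)$ blocks matter for any given pair. When the blocks are combined in a Euclidean sum, the squares of their costs add up to $O(\log n/L)$, as required.

Several ingredients have precedents.

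- Telescoping the local volume growth is central to Fakcharoenphol et al. [2004], Krauthgamer et al. [2005] and Chang et al. [2024].
- Averaging over scales to dilute the growth comes from Lee and Naor [2005].
- Recovering an $L_1$ estimate from a quadratic one by a nonlinear map on averaged cuts follows recent work on cotype and Lipschitz extension [Cheng et al. 2026; OpenAI 2026b]; see also Naor [2026].
- Sampling cuts to handle one range of distances goes back to Kushilevitz et al. [2000]; see also Bartal and Gottlieb [2016].

## 2. Cuts Can Be Smoothed at Square-Root Cost

By the cut decomposition of $\ell_1$ metrics [Deza and Laurent 1997], we may assume that $X\subseteq Q=\{0,1\}^\Omega$. Here $\Omega$ is a finite set with positive weights $\mu(\omega)$, the norms $\|\cdot\|_p$ on $\mathbb R^\Omega$ are taken with respect to $\mu$, and $d(x,y)=\|x-y\|_1$. On $Q$ we also have $d(x,y)=\|x-y\|_2^2$.

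For $\tau>0$ and $x\in Q$, define
$$\Lambda_\tau(x)=\log\sum_{z\in X}e^{-\tau d(x,z)},\qquad g_\tau(x)=\Lambda_{\tau/4}(x)-\Lambda_\tau(x)\ge0 .$$
We call $g_\tau(x)$ the *growth* at $x$ at scale $1/\tau$. Since $\Lambda_\tau$ is $\tau$-Lipschitz,
$$|g_\tau(x)-g_\tau(y)|\le\tfrac54\tau\,d(x,y)\qquad(x,y\in Q).\tag{1}$$
If $x\in X$, then $0\le\Lambda_\tau(x)\le\log n$ for every $\tau$. Telescoping gives
$$\sum_{i\in\mathbb Z}g_{4^i}(x)\le\log n\qquad(x\in X).\tag{2}$$

THEOREM 2.1. *For every $\tau>0$ there is a map $G_\tau:Q\to[0,1]^\Omega$ such that, for all $x,y\in Q$:*

(a) $\|G_\tau(x)-x\|_1\le6g_\tau(x)/\tau$;

(b) $\|G_\tau(x)-G_\tau(y)\|_2\le2\sqrt\tau\,d(x,y)$ *and* $\|G_\tau(x)-G_\tau(y)\|_\infty\le\tau\,d(x,y)$;

(c) $\|G_\tau(x)-G_\tau(y)\|_1\le32\sqrt{1+g_\tau(x)}\;d(x,y)$.

### 2.1. Proof

Let $(\gamma_\omega)_{\omega\in\Omega}$ be independent standard Gaussians, and put
$$\Gamma(z)=\sum_\omega\sqrt{\mu(\omega)}\,\gamma_\omega z_\omega .$$
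For $x,z\in Q$, the difference $\Gamma(z)-\Gamma(x)$ has variance $d(x,z)$.

Given $x\in[0,1]^\Omega$ and $\gamma$, choose a point $z\in X$ with probability proportional to
$$\exp\big(\sqrt\tau\,\Gamma(z)-\tau\|x-z\|_1\big).$$
Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for expectation and covariance under this choice, and $\mathbb E$ for expectation over $\gamma$. Define
$$m(x)=\mathbb E\langle z\rangle\in[0,1]^\Omega .$$
We first show that $m$ moves points very little.

CLAIM 3. *For $x\in Q$, we have $\|m(x)-x\|_1\le4g_\tau(x)/\tau$.*

PROOF. By convexity, $\|m(x)-x\|_1\le\mathbb E\langle d(x,z)\rangle$. Put $W_z=\sqrt\tau\,(\Gamma(z)-\Gamma(x))$. By Jensen's inequality,
$$\frac\tau4\langle d(x,z)\rangle\le\log\big\langle e^{\tau d(x,z)/4}\big\rangle=\log\sum_ze^{W_z-3\tau d(x,z)/4}-\log\sum_ze^{W_z-\tau d(x,z)} .$$
Since $\mathbb Ee^{W_z}=e^{\tau d(x,z)/2}$ and the logarithm is concave, the first term has expectation at most $\Lambda_{\tau/4}(x)$. The second logarithm is a convex function of the centered vector $(W_z)$, so its expectation is at least $\Lambda_\tau(x)$. □

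The Gaussian perturbation is what makes the next claim hold with $\sqrt\tau$.

CLAIM 4. *For $x,y\in Q$,*
$$\|m(x)-m(y)\|_2\le\sqrt\tau\,d(x,y),\qquad\|m(x)-m(y)\|_\infty\le\tfrac\tau2\,d(x,y).$$

PROOF. For $z\in Q$ and $x\in[0,1]^\Omega$ we have $\|x-z\|_1=\sum_\omega\mu(\omega)(x_\omega+z_\omega-2x_\omega z_\omega)$. Differentiating the average $\langle\cdot\rangle$ gives, for $\omega,\nu\in\Omega$,
$$\frac{\partial\langle z_\nu\rangle}{\partial x_\omega}=2\tau\mu(\omega)\operatorname{Cov}(z_\nu,z_\omega),\qquad\frac{\partial\langle z_\omega\rangle}{\partial\gamma_\nu}=\sqrt{\tau\mu(\nu)}\operatorname{Cov}(z_\nu,z_\omega).$$
These covariances are at most $1/4$ in absolute value. Hence we may differentiate under $\mathbb E$, and $\|\partial m/\partial x_\omega\|_\infty\le\tau\mu(\omega)/2$.

By Gaussian integration by parts and the second identity,
$$\sqrt{\tau\mu(\nu)}\;\mathbb E\operatorname{Cov}(z_\nu,z_\omega)=\mathbb E\big[\gamma_\nu\langle z_\omega\rangle\big].$$
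The $\gamma_\nu$ are orthonormal and centered. The random variable $\langle z_\omega\rangle$ lies in $[0,1]$, so its variance is at most $1/4$. Bessel's inequality therefore gives
$$\tau\sum_\nu\mu(\nu)\big(\mathbb E\operatorname{Cov}(z_\nu,z_\omega)\big)^2\le\tfrac14 .$$
By the first identity, $\|\partial m/\partial x_\omega\|_2\le\sqrt\tau\,\mu(\omega)$. Integrating the two derivative bounds along the segment from $x$ to $y$ proves the claim. □

Now let $\varphi(t)=3t^2-2t^3$, and define $G_\tau(x)=\varphi(m(x))$ coordinatewise. The function $\varphi$ maps $[0,1]$ to itself and fixes $0$ and $1$. On this interval, $0\le\varphi'(t)=6t(1-t)\le3/2$. Thus (a) follows from Claim 3, and (b) follows from Claim 4.

For (c), write $g=g_\tau(x)$ and $\rho=d(x,y)$. There are two cases.

*Case* 1. $\rho\ge g/\tau$. By (a) and (1),
$$\|G_\tau(x)-G_\tau(y)\|_1\le\frac{6g}\tau+\rho+\frac{6g}\tau+\frac{15}2\rho\le21\rho .$$

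*Case* 2. $\rho<g/\tau$. Put $u=m(x)$ and $v=m(y)$. All coordinates lie in $[0,1]$, so Claim 3 and (1) give
$$\|u-x\|_2^2\le\|u-x\|_1\le\frac{4g}\tau,\qquad\|v-x\|_2^2\le\|v-y\|_1+\rho\le\frac{4g}\tau+6\rho\le\frac{10g}\tau .$$
Since $x_\omega\in\{0,1\}$, we have $\varphi'(t)\le6|t-x_\omega|$ on $[0,1]$. Hence
$$|\varphi(u_\omega)-\varphi(v_\omega)|\le6|u_\omega-v_\omega|\big(|u_\omega-x_\omega|+|v_\omega-x_\omega|\big).$$
By Cauchy–Schwarz and Claim 4,
$$\|G_\tau(x)-G_\tau(y)\|_1\le6\sqrt\tau\,\rho\,(2+\sqrt{10})\sqrt{g/\tau}\le32\sqrt g\,\rho .$$
This completes the proof of Theorem 2.1. □

## 3. Every ℓ₁ Metric Embeds into a Mixed Norm of Low Dimension

We can now state the main result.

THEOREM 3.1. *Let $X$ be an $n$-point subset of $\ell_1$.*

(a) *For every integer $2\le k\le n$, the set $X$ embeds into $\ell_2(\ell_1^k)$ with distortion $O(\sqrt{\log n/\log k})$.*

(b) *For every $D\ge1$, the set $X$ embeds with distortion $O(D)$ into $\ell_2^a(\ell_1^b)$, where $a=O(D^2)$ and $b=O(n^{1/D^2}\log^3n)$.*

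*All implied constants are absolute.*

Both parts come from one family of random maps. Fix an integer $L$ with $1\le L\le\log n$, and put $s=4^L$. Call an index $j\in\mathbb Z$ *active* for the pair $x\ne y$ if
$$\frac1{ns}<s^j\,d(x,y)\le200\,s\log n .$$
The active indices of a pair form an interval of $O(\log n/L)$ integers.

LEMMA 3.2. *There are independent random maps $f_j$ of mean zero, and numbers $K_j(x)\ge0$, indexed by $j\in\mathbb Z$, with $\sum_jK_j(x)\le\log n$ for every $x\in X$. For every pair $x\neq y$ in $X$, their stretches $\Delta_j=\Delta_{f_j}(x,y)$ satisfy:*

(i) $\mathbb E\Delta_j\ge1/24$ *for some $j$ with* $1\le s^jd(x,y)\le200\,s\log n$;

(ii) $\mathbb E\Delta_j\le C\sqrt{1+K_j(x)/L}$ *for every $j$;*

(iii) $\mathbb E\Delta_j^2\le Cs^2(1+K_{j-1}(x))$ *and* $\|\Delta_j\|_{\psi_1}\le Cs^2\log n$ *for every $j$;*

(iv) *the sum of $\Delta_j$ over the inactive indices is always at most $C$.*

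### 3.1. Grouping Scales into Blocks

Let $I_j=\{s^j,4s^j,\dots,4^{L-1}s^j\}$ be the $j$th block of values of $\tau$. For $x\in Q$, put
$$K_j(x)=\sum_{\tau\in I_j}g_\tau(x),\qquad e_j(x)=\max_{\tau\in I_j}\frac{1+g_\tau(x)}\tau .$$
By (2), $\sum_jK_j(x)\le\log n$ for $x\in X$. The quantity $e_j$ controls how far the smoothings in block $j$ move a point. By (1) it is $\frac54$-Lipschitz, and
$$s^{-j}\le e_j(x)\le(1+K_j(x))\,s^{-j}.\tag{3}$$

We next use a standard contraction to make block $j$ ignore extremely small distances. Join two points of $X$ if their distance is at most $1/(ns^{j+1})$, and take a spanning forest of this graph. Let $\Omega_j$ be the set of coordinates in which the endpoints of some forest edge differ. Then $\mu(\Omega_j)\le s^{-j-1}$.

Let $P_j:Q\to Q$ set the coordinates in $\Omega_j$ to zero. This map does not increase distances, and it moves each point by at most $s^{-j-1}$. Moreover, $P_jx=P_jy$ whenever $x,y\in X$ and $s^jd(x,y)\le1/(ns)$.

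For $x\in X$, define a smoothed point and a radius by
$$h_j(x)=\frac1L\sum_{\tau\in I_j}G_\tau(P_jx),\qquad r_j(x)=300\,e_{j-1}(P_jx).$$
The radius is taken from the preceding block. This will ensure that, for every pair, some block has both a small error and a large radius.

CLAIM 5. *For $x,y\in X$ and $\rho=d(x,y)$,*
$$\|h_j(x)-x\|_1\le9e_j(x),\tag{4}$$
$$\|h_j(x)-h_j(y)\|_1\le32\sqrt{2+K_j(x)/L}\;\rho,\tag{5}$$
$$\|h_j(x)-h_j(y)\|_2\le2s^{(j+1)/2}\rho,\qquad\|h_j(x)-h_j(y)\|_\infty\le s^{j+1}\rho,\tag{6}$$
$$270\,e_{j-1}(x)\le r_j(x)\le330\,e_{j-1}(x),\qquad|r_j(x)-r_j(y)|\le375\rho .\tag{7}$$

PROOF. By Theorem 2.1(a), (3), and $s\ge4$,
$$\|h_j(x)-x\|_1\le6e_j(P_jx)+s^{-j-1}\le6e_j(x)+\tfrac{17}2s^{-j-1}\le9e_j(x).$$

The elements of $I_j$ sum to at most $s^{j+1}/3$, so (1) gives $K_j(P_jx)\le K_j(x)+1$. Then (5) follows from Theorem 2.1(c) and the concavity of the square root. The bounds (6) follow from Theorem 2.1(b).

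Finally,
$$|e_{j-1}(P_jx)-e_{j-1}(x)|\le\tfrac54s^{-j-1}\le\tfrac1{10}e_{j-1}(x).$$
This and the Lipschitz bound on $e_{j-1}$ give (7). □

### 3.2. Proof of Lemma 3.2

*Sampling the cuts.* Let $R=2^i$ with $i\in\mathbb Z$. Take independent Poisson variables $N_\omega^+$ and $N_\omega^-$ of mean $\mu(\omega)/(2R)$, and define the random linear functional
$$\xi_R(v)=\sum_\omega(N_\omega^+-N_\omega^-)\,v_\omega\qquad(v\in\mathbb R^\Omega).$$
Direct computation gives
$$\mathbb E|\xi_R(v)|\le\frac{\|v\|_1}R,\qquad\mathbb E\,\xi_R(v)^2=\frac{\|v\|_2^2}R,\qquad\log\mathbb Ee^{\xi_R(v)}=\frac1R\sum_\omega\mu(\omega)(\cosh v_\omega-1).\tag{8}$$

*The maps.* Define the tent function
$$w_R(t)=\max\{0,\min\{t-R/2,\;4R-t\}\}\qquad(t>0).$$
It is 1-Lipschitz and at most $\min\{t,2R\}$. It is at least $R/2$ on $[R,2R]$, and it vanishes outside $(R/2,4R)$. For each $t$, at most three of the values $w_R(t)$ are nonzero. Put
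$$f_{j,R}(x)=w_R(r_j(x))\,e^{\mathrm i\,\xi_R(h_j(x))},\qquad f_j=\sum_R\varepsilon_Rf_{j,R},$$
where the $\varepsilon_R$ are independent uniform signs. We use fresh signs and Poisson variables for each $j$. Only finitely many $R$ contribute to $f_j$ on $X$, so $f_j$ is a random map, and it has mean zero.

Fix $x\ne y$ in $X$, and write $\rho=d(x,y)$.

*Proof of* (i). By (3), we have $e_j\to0$ on $X$ as $j\to\infty$, and $e_j\to\infty$ as $j\to-\infty$. Let $j$ be the least integer with
$$\max\{e_j(x),e_j(y)\}\le\rho/100 .$$
After exchanging $x$ and $y$ if necessary, $e_{j-1}(x)>\rho/100$. By (3), these two inequalities give
$$100\le s^j\rho\le100\,s(1+\log n)\le200\,s\log n .$$
By (7), $r_j(x)>2\rho$. Choose $R$ with $R\le r_j(x)<2R$. Then $R>\rho$ and $w_R(r_j(x))\ge R/2$.

The total of the Poisson variables on the coordinates where $x$ and $y$ differ is Poisson with mean $\rho/R<1$. If this total equals one, then $\xi_R(x-y)=\pm1$. Hence
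$$\mathbb E\big|e^{\mathrm i\xi_R(x)}-e^{\mathrm i\xi_R(y)}\big|\ge|e^{\mathrm i}-1|\,\frac\rho R\,e^{-\rho/R}\ge0.35\,\frac\rho R .$$
By (4) and (8), replacing $x,y$ by $h_j(x),h_j(y)$ changes the left side by at most $0.18\rho/R$. What remains is at least $\rho/(6R)$.

For unit complex numbers $u,v$ and for $\alpha,\beta\ge0$, we have
$$\alpha|u-v|\le|\alpha u-\beta v|+|\alpha-\beta|\le2|\alpha u-\beta v| .$$
It follows that $\mathbb E|f_{j,R}(x)-f_{j,R}(y)|\ge\rho/24$. Condition on the Poisson variables and on $\varepsilon_R$, and apply Jensen's inequality to the other signs. This gives $\mathbb E\Delta_j\ge1/24$.

*Proof of* (ii) *and* (iii). Put $v=(h_j(x)-h_j(y))/\rho$. At most six values of $R$ contribute to $f_j(x)-f_j(y)$, and for each of them
$$\frac{|f_{j,R}(x)-f_{j,R}(y)|}\rho\le375+\min\{w_R(r_j(x)),w_R(r_j(y))\}\,|\xi_R(v)| .$$
The last term vanishes unless $r_j(x)/4<R<2r_j(x)$. For such $R$, it is at most $2|Z|$, where $Z=R\,\xi_R(v)$. It therefore suffices to bound $Z$ for these values of $R$.

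By (5) and (8), $\mathbb E|Z|\le32\sqrt{2+K_j(x)/L}$. This proves (ii).

Let $B=Rs^{j+1}$. By (3) and (7),
$$1\le B\le Cs^2(1+K_{j-1}(x)).$$
By (6) and (8), $\mathbb EZ^2=R\|v\|_2^2\le4B$. Also $\|Rv/B\|_\infty\le1$, and $\cosh t-1\le t^2$ for $|t|\le1$. Therefore
$$\log\mathbb Ee^{\pm Z/B}\le\frac{R\|v\|_2^2}{B^2}\le4 .$$
Thus $\mathbb Ee^{|Z|/B}\le2e^4$, and Jensen's inequality gives $\|Z\|_{\psi_1}\le CB$. Since $K_{j-1}(x)\le\log n$, this proves (iii).

*Proof of* (iv). If $s^j\rho\le1/(ns)$, then $P_jx=P_jy$, and so $\Delta_j=0$. For every $j$ and every $z\in X$, the bounds (3) and (7) give
$$|f_j(z)|\le3r_j(z)\le Cs^{1-j}\log n .$$
Hence $\Delta_j\le Cs\log n/(s^j\rho)$. Summed over the indices with $s^j\rho>200\,s\log n$, these bounds form a geometric series of total at most $C$. □

### 3.3. Proof of Theorem 3.1

Let $J$ be the finite set of indices $j$ for which $1\le s^jd(x,y)\le200\,s\log n$ holds for some pair. We use only the maps $f_j$ with $j\in J$.

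Each pair has $O(\log n/L)$ active indices. Parts (i), (ii) and (iv) of Lemma 3.2 therefore give
$$\frac1{24^2}\le\sum_{j\in J}(\mathbb E\Delta_j)^2\le C\,\frac{\log n}L .\tag{9}$$

*Part* (a). Let $N=\lfloor k/2\rfloor$ and $L=\max\{1,\lfloor\frac13\log_4N\rfloor\}$. Then $L=\Theta(\log k)$ and $s^3\le64N$. By (iii) and (iv),
$$\frac1N\sum_{j\in J}\mathbb E\Delta_j^2\le C\,\frac{s^2}N\log n\le C\,\frac{\log n}s\le C\,\frac{\log n}L .$$
Together with (9), Claim 1 gives an embedding into $\ell_2(\ell_1^{2N})\subseteq\ell_2(\ell_1^k)$ with distortion $O(\sqrt{\log n/L})$.

*Part* (b). Let $L=\max\{1,\lfloor(\log_4n)/(4D^2)\rfloor\}$. Then $\log n/L=O(D^2)$ and $s^4\le256\,n^{1/D^2}$.

Choose an integer $a=O(\log n/L)$ that bounds the number of active indices of every pair. For each residue $t$ modulo $a$, put
$$F_t=\sum_{j\in J,\ j\equiv t}f_j .$$
For a given pair, this sum has at most one active term. By (iv), the stretch of $F_t$ is at most the stretch of that term plus $C$. Consequently
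$$\|\Delta_{F_t}\|_{\psi_1}\le Cs^2\log n,\qquad\sum_t(\mathbb E\Delta_{F_t})^2\le C\,\frac{\log n}L .$$

The $f_j$ are independent with mean zero. By Jensen's inequality, $\mathbb E\Delta_{F_t}\ge\mathbb E\Delta_j$ for every term $f_j$ of $F_t$. In particular, for each pair some $F_t$ has expected stretch at least $1/24$.

Apply Claim 2 to each $F_t$. This gives $a$ maps into $\ell_1^b$, where $b=O(s^4\log^3n)$. Their Euclidean sum multiplies every distance by a factor between $1/48$ and $O(\sqrt{\log n/L})=O(D)$. □

The constants in the proof of part (a) do not depend on $X$. We may therefore apply it separately to each summand of a subset of $\ell_2(\ell_1)$. Thus part (a) also holds for $n$-point subsets of $\ell_2(\ell_1)$.

### 3.4. The Construction as an Embedding into ℓ₁

If all the blocks are placed in a single $\ell_1$ space, their costs add linearly. We record the resulting bound. The *aspect ratio* of $X$ is its largest distance divided by its smallest nonzero distance.

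COROLLARY 3.3. *There is an absolute constant $C_0$ such that the following holds. Let $X$ be an $n$-point subset of $\ell_1$ with aspect ratio $\Phi$, and let $C_0\log^{10}n\le k\le n$. Then $X$ embeds into $\ell_1^k$ with distortion*
$$O\left(\frac{\sqrt{\log n\cdot\log\min\{n,k\Phi\}}}{\log k}\right).$$

PROOF. Take $L=\lfloor\frac18\log_4k\rfloor$, which is at least 1 if $C_0$ is large, and let $F=\sum_{j\in J}f_j$. The definition of $J$ gives $|J|=O(\log(k\Phi)/L)$. So each pair has at most $A=O(\log\min\{n,k\Phi\}/L)$ active indices in $J$. By Lemma 3.2, Jensen's inequality and Cauchy–Schwarz,
$$\frac1{24}\le\mathbb E\Delta_F\le C\sqrt{A\Big(A+\frac{\log n}L\Big)}\le C\sqrt{\frac{A\log n}L}.$$
Also $\|\Delta_F\|_{\psi_1}\le Cs^2\log^2n$. Claim 2 gives an embedding into dimension $O(s^4\log^5n)=O(\sqrt k\log^5n)$, which is at most $k$ if $C_0$ is large. □

## 4. The Diamond Graphs Are Extremal

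The matching lower bound is the argument of Lee and Naor [2004], applied to the point set of Brinkman and Charikar [2005, Section 3]. We include it to show that it holds in the mixed norm.

Level 0 of the construction is a single edge of length 1. To pass to the next level, each edge $uv$ of length $\ell$ is replaced by a quadrilateral $u,x,v,y$. Its four sides have length $\ell/2$ and become the new edges, and its diagonal $xy$ has length $\ell$. The level-$T$ set lies in $\ell_1$ and has $\frac23 4^T+\frac43$ points.

THEOREM 4.1 (after Lee and Naor). *For $1<p\le2$, every embedding of the level-$T$ set into $\ell_2(\ell_p)$ has distortion at least $\sqrt{1+(p-1)T}$.*

PROOF. Lemma 2.1 of Lee and Naor [2004] states that any four points of $\ell_p$ satisfy
$$\|u-v\|^2+(p-1)\|x-y\|^2\le\|u-x\|^2+\|x-v\|^2+\|v-y\|^2+\|y-u\|^2 .$$
Summing over the summands shows that the same inequality holds in $\ell_2(\ell_p)$.

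Scale the embedding so that it contracts no distance, and let $M_i$ be its largest expansion of a level-$i$ edge. Apply the inequality to the image of the quadrilateral that replaces such an edge. This gives $M_{i+1}^2\ge M_i^2+(p-1)$. Since $M_0\ge1$, the theorem follows. □

COROLLARY 4.2. *The largest distortion needed to embed an $n$-point subset of $\ell_1$ is*

(a) $\Theta(\sqrt{\log n/\log k})$ *for the target $\ell_2(\ell_1^k)$, uniformly in $2\le k\le n$;*

(b) $\Theta(\sqrt{1+(p-1)\log n})$ *for the target $\ell_2(\ell_p)$, uniformly in $1<p\le2$.*

PROOF. The norms of $\ell_1^k$ and $\ell_p^k$ differ by a factor of at most $k^{1-1/p}\le k^{p-1}$.

For the lower bounds, apply Theorem 4.1 with $T=\lfloor\log_4n\rfloor$, adding arbitrary points to reach size $n$. This gives the lower bound in (b). Taking $p=1+1/\log(2k)$ gives the lower bound in (a).

The upper bound in (a) is Theorem 3.1(a). For the upper bound in (b), apply that theorem with $k=\min\{n,\lceil e^{1/(p-1)}\rceil\}$. Then $k^{p-1}\le2e$ and $\log n/\log k\le\max\{1,(p-1)\log n\}$. □

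## 5. Conclusions

We have shown that, up to a constant factor in the distortion, no $n$-point subset of $\ell_1$ is harder to embed into $\ell_2(\ell_1^k)$ than the diamond graphs. This holds for every inner dimension $2\le k\le n$.

We have not determined the optimal exponent for the target $\ell_1^k$. Our embedding has $O(D^2)$ summands, and replacing their Euclidean sum by an $\ell_1$ sum can cost another factor of order $D$. An upper bound of $n^{O(1/D^2)}$ in $\ell_1$ would need a way to make different blocks share coordinates. In the other direction, a better lower bound must use a property of $\ell_1^k$ that is lost under Euclidean sums. In particular, it cannot follow from the convexity inequality of Section 4 alone, whatever point set is chosen.

A second question concerns subsets of $\ell_2(\ell_1)$. We reduce their inner dimension optimally, but we do not bound the number of summands. Can their total dimension also be reduced to $n^{O(1/D^2)}$, up to a polylogarithmic factor?

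## References

ANDONI, A., CHARIKAR, M., NEIMAN, O., AND NGUYEN, H. 2011. Near linear lower bound for dimension reduction in $\ell_1$. In *Proceedings of FOCS 2011*.

ARORA, S., LEE, J., AND NAOR, A. 2008. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc. 21*.

BARTAL, Y., AND GOTTLIEB, L. 2016. Dimension reduction techniques for $\ell_p$ ($1<p<2$), with applications. In *Proceedings of SoCG 2016*.

BRINKMAN, B., AND CHARIKAR, M. 2005. On the impossibility of dimension reduction in $\ell_1$. *J. ACM 52*, 5, 766–788.

BRINKMAN, B., KARAGIOZOVA, A., AND LEE, J. 2007. Vertex cuts, random walks, and dimension reduction in series-parallel graphs. In *Proceedings of STOC 2007*.

CHANG, A., NAOR, A., AND REN, K. 2024. Random zero sets with local growth guarantees. arXiv:2410.21931.

CHARIKAR, M., AND SAHAI, A. 2002. Dimension reduction in the $\ell_1$ norm. In *Proceedings of FOCS 2002*, 551–560.

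CHENG, Q., WANG, Y., AND XIANG, B. 2026. Sharp metric cotype inequalities for $L_1$ via nonlinear cut smoothing. arXiv:2609.08749.

DEZA, M., AND LAURENT, M. 1997. *Geometry of Cuts and Metrics*. Springer.

FAKCHAROENPHOL, J., RAO, S., AND TALWAR, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci. 69*.

JOHNSON, W., AND LINDENSTRAUSS, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math. 26*, 189–206.

KRAUTHGAMER, R., LEE, J., MENDEL, M., AND NAOR, A. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal. 15*.

KUSHILEVITZ, E., OSTROVSKY, R., AND RABANI, Y. 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput. 30*, 457–474.

LEE, J., MENDEL, M., AND NAOR, A. 2005. Metric structures in $L_1$: Dimension, snowflakes, and average distortion. *European J. Combin. 26*.

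LEE, J., AND NAOR, A. 2004. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal. 14*, 745–747.

LEE, J., AND NAOR, A. 2005. Extending Lipschitz functions via random metric partitions. *Invent. Math. 160*.

NAOR, A. 2018. Metric dimension reduction: A snapshot of the Ribe program. arXiv:1809.02376.

NAOR, A. 2026. De-Höldering factorization. arXiv:2609.07564.

NAOR, A., PISIER, G., AND SCHECHTMAN, G. 2020. Impossibility of dimension reduction in the nuclear norm. *Discrete Comput. Geom. 63*.

NAOR, A., AND SCHECHTMAN, G. 2016. Pythagorean powers of hypercubes. *Ann. Inst. Fourier 66*.

NEWMAN, I., AND RABINOVICH, Y. 2013. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM J. Comput. 42*.

OPENAI. 2026a. Subpolynomial dimension reduction in $L_p$. Preprint, github.com/openai/math.

OPENAI. 2026b. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math.

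REGEV, O. 2013. Entropy-based bounds on dimension reduction in $L_1$. *Israel J. Math. 195*.

VERSHYNIN, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
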